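\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\p}{\bm{\theta}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\sR}{\bm{s}_{\mathrm R}}
\newcommand{\sG}{\bm{s}_{\Gamma}}
\newcommand{\FR}{\mathrm{F}_{\mathrm R}}
\newcommand{\FG}{\hat{\mathrm F}_{\mathrm G}}
\newcommand{\FE}{\overline{\mathrm F}_{\mathrm G}}
\newcommand{\CR}{C_{\mathrm R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\IFR}{\mathrm{I}_{\mathrm F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normf}[1]{\lVert#1\rVert_{\mathrm F}}

\begin{document}

\title{One Direction at a Time: A Short Proof of the Error Bound for the Generative Cram\'er-Rao Bound}
\author{Claude}
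\date{Autonomous unpublished manuscript}
\markboth{January 2027}{One Direction at a Time}
\maketitle

\begin{abstract}
The Generative Cram\'er-Rao Bound (GCRB) of Habi, Messer and Bresler replaces an unknown likelihood by a trained normalizing flow. Their main theorem bounds the resulting error in the Fisher information matrix by a total variation distance and a Fisher relative information, and its proof rests on a matrix Cauchy-Schwarz inequality. We prove the theorem, with the same hypotheses and constants, from the triangle inequality for scalar functions. The proof has two displayed lines and needs no lemma. It bounds the error separately in each direction, which gives a stronger, two-sided comparison of the GCRB with the true bound. We also show that the constants are optimal, and give a self-contained proof of the accompanying sampling bound, whose sample size condition needs a correction.
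\end{abstract}

\begin{IEEEkeywords}
CRB, Fisher Information, Generative Models, Learning Error.
\end{IEEEkeywords}

\section{Introduction}
The Cram\'er-Rao Bound (CRB) limits the accuracy of unbiased estimation through the inverse of the Fisher Information Matrix (FIM) \cite{rao}. When the likelihood is known only through data, the FIM has to be learned. Habi, Messer and Bresler \cite{hmb} do this by fitting a conditional normalizing flow and averaging the outer products of its score vectors. The result is the Generative FIM (GFIM), and its inverse is the Generative CRB (GCRB). Bayesian counterparts based on score matching were developed later \cite{czz,lbcrb,latent}.

The main guarantee for the method is \cite[Thm.~III.2]{hmb}, which bounds the spectral norm of the difference between the FIM and the GFIM. Its proof splits this difference over the trusted region of the generator and its complement, regroups the pieces, and expands the outer products in the score error. The expansion produces a cross-correlation matrix. That matrix is controlled by a matrix Cauchy-Schwarz inequality \cite[Lemma~VIII.1]{hmb}, proved in an appendix by means of a regularized inverse, several semidefinite comparisons, and a limit. In a related setting, Scope Crafts, Zhang and Zhao \cite[Sec.~IV-B]{czz} take the norm inside the expectation instead. Their bound contains the trace of an information matrix in place of its spectral norm. It can therefore lose the square root of the dimension, and does not recover the theorem of \cite{hmb}.

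We show that the cross-correlation need never be formed. In a fixed direction, the square root of the Fisher information is the $L^2$ norm of a scalar function, and a norm changes by at most the norm of the perturbation. From \cite{hmb} we keep the idea of passing through the true score weighted by the learned density, and the total variation estimate for that step. The rest of the argument is replaced by one use of the classical triangle inequality.

Our contributions are as follows.
\begin{itemize}
\item We give a scalar proof of \cite[Thm.~III.2]{hmb} at full strength, and show that its constants cannot be lowered.
\item We deduce a bound on the GCRB in the semidefinite order. It improves the leading score error term of \cite{hmb} by the square root of a condition number.
\item We prove the sampling bound of \cite{hmb}, with a corrected sample size condition and explicit constants, without the precision matrix theorem of Kereta and Klock \cite{kk}. Here we use a known concentration argument \cite{hoeffding,ks,pinelis}. The main theorem does not depend on this part.
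\end{itemize}

Sec.~\ref{sec:gcrb} recalls the GCRB and Sec.~\ref{sec:theory} states the results. Two examples are given in Sec.~\ref{sec:examples}, and conclusions in Sec.~\ref{sec:conclusions}. All proofs are in Sec.~\ref{sec:proofs}.

\section{Generative Cram\'er-Rao Bound}\label{sec:gcrb}

\subsection{Notation}
We write $\norm{\cdot}_2$ for the Euclidean norm, and $\norm{\cdot}$ and $\normf{\cdot}$ for the spectral and Frobenius norms. The semidefinite order is denoted by $\preceq$. For a scalar function $f$ and a weight $w\geq0$, let
\[
\norm{f}_w\triangleq\Big(\int f^2w\Big)^{1/2}.
\]
All integrals are over the measurement space $\Upsilon\subseteq\mathbb{R}^d$. The parameter $\p\in\Theta\subseteq\mathbb{R}^k$ is arbitrary but fixed, and is usually suppressed.

\subsection{Data Model}
The measurement has density $p=p_{\mathrm R}(\cdot\,;\p)$ on $\Upsilon$, with score $\sR\triangleq\nabla_{\p}\log p_{\mathrm R}$. Its FIM is
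\begin{equation}
\FR\triangleq\int\sR\sR^T\,p,
\end{equation}
and when $\FR\succ0$ the CRB is $\FR^{-1}$. As in \cite{hmb}, we make the following assumption.

\begin{assumption}\label{ass:score}
$\norm{\sR(\vr)}_2\leq\CR<\infty$ for all $\vr\in\Upsilon$.
\end{assumption}

\subsection{Method}\label{sec:method}
The generator $\mathrm G(\bm z;\p)$ of \cite{hmb} is a $C^2$ map that is a diffeomorphism of $\mathbb{R}^d$ for each $\p$, with inverse $\nu(\cdot\,;\p)$. It is driven by a latent vector $\bm Z$ with a positive $C^1$ density, usually Gaussian. The output $\Gamma=\mathrm G(\bm Z;\p)$ has density and score
\[
p_\Gamma=p_{\bm Z}(\nu)\,\Big|\det\frac{\partial\nu}{\partial\vr}\Big|,
\qquad \sG\triangleq\nabla_{\p}\log p_\Gamma .
\]
Outputs outside a compact trusted region $\hat\Upsilon\subseteq\Upsilon$ are trimmed. By the implicit function theorem $\nu$ is $C^2$. Hence $\sG$ is continuous, and $\norm{\sG}_2\leq C_s$ on $\hat\Upsilon$ for some $C_s<\infty$.

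Following \cite{hmb}, the learned density is set to zero outside $\hat\Upsilon$. We call the result $q\triangleq p_\Gamma\mathbf 1_{\hat\Upsilon}$. With $\vx\triangleq\sG(\Gamma)\mathbf 1_{\hat\Upsilon}(\Gamma)$, the GFIM is
\begin{equation}\label{eq:gfim}
\FG\triangleq\E[\vx\vx^T]=\int\sG\sG^T\,q,
\end{equation}
and the GCRB is $\FG^{-1}$. The quality of learning is measured by the total variation distance and the Fisher relative information,
\begin{equation}\label{eq:div}
\TV\triangleq\frac12\int|p-q|,\qquad
\IFR\triangleq\int\norm{\sR-\sG}_2^2\,q .
\end{equation}
From independent copies $\vx_1,\dots,\vx_m$ of $\vx$ one computes
\[
\FE\triangleq\frac1m\sum_{i=1}^m\vx_i\vx_i^T
\]
and the empirical GCRB (eGCRB) $\FE^{-1}$.

Algorithm~1 of \cite{hmb} redraws a trimmed sample instead of counting it as zero. To cover that convention, condition $\vx$ on $\Gamma\in\hat\Upsilon$ and replace $q$ by $q/\!\int q$ in \eqref{eq:gfim} and \eqref{eq:div}. The results of Sec.~\ref{sec:theory} and their proofs are then unchanged.

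\section{Theoretical Properties}\label{sec:theory}
We treat in turn the error due to learning, the error due to sampling, and their combination.

\subsection{Learning Error}

\begin{theorem}[GFIM Learning Error]\label{thm:main}
Under Assumption~\ref{ass:score}, every unit vector $\vv\in\mathbb{R}^k$ satisfies
\begin{equation}\label{eq:dir}
|\vv^T(\FR-\FG)\vv|\leq2\CR^2\TV+2\sqrt{(\vv^T\FG\vv)\,\IFR}+\IFR .
\end{equation}
In particular,
\begin{equation}\label{eq:main}
\norm{\FR-\FG}\leq\eta\triangleq2\CR^2\TV+2\sqrt{\norm{\FG}\,\IFR}+\IFR .
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is exactly \cite[Thm.~III.2]{hmb}. The proof (Sec.~\ref{proof:main}) uses no property of the flow other than the finiteness of $\FG$. The directional form \eqref{eq:dir} is better suited to inversion, because its middle term is small in the directions where the information is small.

\begin{corollary}\label{cor:learning}
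Let Assumption~\ref{ass:score} hold, let $\FR\succ0$, and put $\mu\triangleq\lambda_{\min}(\FG)$. Then $\mu\geq\lambda_{\min}(\FR)-\eta$. If $\mu>0$, then
\begin{equation}\label{eq:sandwich}
(1-\rho)\FR^{-1}\preceq\FG^{-1}\preceq(1+\rho)\FR^{-1},
\end{equation}
where
\begin{equation}\label{eq:rho}
\rho\triangleq\frac{2\CR^2\TV}{\mu}+2\sqrt{\frac{\IFR}{\mu}}+\frac{\IFR}{\mu}\leq\frac{\eta}{\mu}.
\end{equation}
Consequently $\norm{\FG^{-1}-\FR^{-1}}\leq\rho\,\norm{\FR^{-1}}$.
\end{corollary}

Since $\norm{\FG^{-1}}=1/\mu$, Corollary~\ref{cor:learning} (proved in Sec.~\ref{proof:learning}) contains \cite[Cor.~III.2.1]{hmb}, which has $\eta/\mu$ in place of $\rho$. The middle term of $\rho$ is smaller than that of $\eta/\mu$ by the factor $(\norm{\FG}/\mu)^{1/2}$.

\subsection{Sampling Error}

\begin{theorem}[Sampling Error]\label{thm:sampling}
Let $\mu=\lambda_{\min}(\FG)>0$, let $u>0$, and suppose that
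\begin{equation}\label{eq:m}
m\geq16(1+u)\,C_s^4/\mu^2 .
\end{equation}
With probability at least $1-e^{-u}$, the matrix $\FE$ is invertible and
\begin{equation}\label{eq:sampling}
\normf{\FE^{-1}-\FG^{-1}}\leq B_s\triangleq\frac{4C_s^2}{\mu^2}\sqrt{\frac{1+u}{m}} .
\end{equation}
\end{theorem}

The bound \eqref{eq:sampling} (proved in Sec.~\ref{proof:sampling}) is that of \cite[Thm.~III.3]{hmb}, with an explicit constant. The sample size condition printed there is $m>C_1(1+u)C_{\mathrm G}^2$, where $C_1$ is absolute and $C_{\mathrm G}$ is an upper bound on $1/\mu$. It lacks the factor $C_s^4$ that makes \eqref{eq:m} independent of the scale of $\p$, and Sec.~\ref{sec:scale} shows that it is insufficient. Our proof also does not require $\E[\vx]=0$ \cite[Lemma~VIII.2]{hmb}, a property that trimming can destroy.

\subsection{Convergence of the eGCRB}

\begin{corollary}\label{cor:total}
Let Assumption~\ref{ass:score} hold and let $\FR\succ0$. If $\mu>0$, $u>0$ and \eqref{eq:m} holds, then with probability at least $1-e^{-u}$,
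\begin{equation}\label{eq:total}
\frac{\norm{\FE^{-1}-\FR^{-1}}}{\norm{\FR^{-1}}}\leq\frac{B_s}{\norm{\FR^{-1}}}+\rho .
\end{equation}
If $\TV=\IFR=0$, then $\FE^{-1}\to\FR^{-1}$ almost surely as $m\to\infty$.
\end{corollary}

Corollary~\ref{cor:total} is proved in Sec.~\ref{proof:total}. As $\rho\leq\eta/\mu$, its first part gives \cite[Cor.~III.3.1]{hmb} with the corrected sample size. Its second part is \cite[Thm.~III.4]{hmb}.

\section{Measurement Model Examples}\label{sec:examples}
Let $\varphi$ be the standard normal density on $\mathbb{R}$, and let $h(r)=\tanh(nr)$ with $n\geq1$. For $|\theta|<1/2$ and $0<\beta\leq1$, consider
\begin{equation}\label{eq:example}
p_{\mathrm R}=(1+\theta h)\varphi,\qquad p_\Gamma=(1+\beta\theta h)\varphi .
\end{equation}
Since $h$ is odd and $|h|\leq1$, both are smooth positive densities, and the true score is bounded. The quantile function of $p_\Gamma$, applied to the normal distribution function of $z$, is a smooth generator for $p_\Gamma$. We take $\hat\Upsilon=[-B,B]$ with $B>0$.

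\subsection{Optimality of the Constants}
Let $\beta<1$, and let $\alpha\in(0,1)$ be the mass of $\hat\Upsilon$ under $\varphi$. At $\theta=0$ the two scores are $h$ and $\beta h$, we may take $\CR=1$, and $2\TV=1-\alpha$. As $n\to\infty$, dominated convergence gives
\[
\FR\to1,\qquad\FG\to\alpha\beta^2,\qquad\IFR\to\alpha(1-\beta)^2 .
\]
The left side of \eqref{eq:main} tends to $1-\alpha\beta^2$, and so does the right side:
\[
(1-\alpha)+2\alpha\beta(1-\beta)+\alpha(1-\beta)^2=1-\alpha\beta^2 .
\]
All three terms are positive, so lowering any one of the coefficients in \eqref{eq:main} makes the theorem false.

\subsection{Dependence of the Sample Size on Scale}\label{sec:scale}
Take two independent copies of \eqref{eq:example} with $\beta=1$, parameters $\theta_1$ and $\theta_2$, and trusted region $[-B,B]^2$. The two components of the score are linearly independent continuous functions on this square, so $\FG\succ0$.

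Now use $\p/\tau$ as the parameter. All the assumptions are preserved, the scores are multiplied by $\tau$, and $\mu$ is multiplied by $\tau^2$. Given $C_1$ and $u$, the condition $m>C_1(1+u)/\mu^2$ therefore admits $m=1$ once $\tau$ is large. But then $\FE$ is a $2\times2$ matrix of rank at most one, and the eGCRB does not exist.

\section{Conclusions and Future Work}\label{sec:conclusions}
The learning error bound for the GFIM reduces to two facts about a weighted $L^2$ norm: how it depends on its weight, and how it depends on its argument. Working in one direction at a time removes the matrix inequality from the proof and strengthens the conclusion.

The problem of turning the GCRB into a guaranteed lower bound is raised in \cite{hmb}. By \eqref{eq:sandwich}, the matrix $\FG^{-1}/(1+\rho)$ is such a bound. Evaluating it requires upper bounds on $\CR$, $\TV$ and $\IFR$, and obtaining these from data is left for future work.

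\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}
\begin{proof}
Put $a=\vv^T\sR$ and $b=\vv^T\sG$, so that $\vv^T\FR\vv=\norm{a}_p^2$ and $\vv^T\FG\vv=\norm{b}_q^2$. Since $a^2\leq\CR^2$,
\begin{equation}\label{eq:weight}
\big|\norm{a}_p^2-\norm{a}_q^2\big|\leq\int a^2|p-q|\leq2\CR^2\TV .
\end{equation}
By the triangle inequality and $|a-b|\leq\norm{\sR-\sG}_2$,
\begin{equation}\label{eq:function}
\big|\norm{a}_q-\norm{b}_q\big|\leq\norm{a-b}_q\leq\sqrt{\IFR}.
\end{equation}
In particular $\norm{a}_q+\norm{b}_q\leq2\norm{b}_q+\sqrt{\IFR}$. Multiplying this by \eqref{eq:function} and adding \eqref{eq:weight} gives \eqref{eq:dir}. Since $\FR-\FG$ is symmetric, maximizing over $\vv$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:learning}}\label{proof:learning}
\begin{proof}
For a unit vector $\vv$, \eqref{eq:main} gives $\vv^T\FG\vv\geq\lambda_{\min}(\FR)-\eta$, which is the first claim. Suppose $\mu>0$. Dividing \eqref{eq:dir} by $\vv^T\FG\vv\geq\mu$ shows that
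\[
(1-\rho)\FG\preceq\FR\preceq(1+\rho)\FG .
\]
Thus the eigenvalues of $\FG^{-1/2}\FR\FG^{-1/2}$ lie in $[1-\rho,1+\rho]$. So do those of $\FR^{1/2}\FG^{-1}\FR^{1/2}$, because both matrices are similar to $\FG^{-1}\FR$. This is \eqref{eq:sandwich}, and the norm bound follows by subtracting $\FR^{-1}$. The inequality in \eqref{eq:rho} holds because $\mu\leq\norm{\FG}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampling}}\label{proof:sampling}
The tail bound \eqref{eq:tail} below is the Hilbert space form of Hoeffding's inequality \cite{ks,pinelis}. For completeness we derive it, using Hoeffding's chord argument \cite{hoeffding} and, as in \cite{pinelis}, the hyperbolic cosine of the norm.

\begin{proof}
The matrices $\mY_i=\vx_i\vx_i^T-\FG$ are independent and have zero mean. Since $\normf{\FG}\leq\E\norm{\vx}_2^2\leq C_s^2$,
\[
\normf{\mY_i}^2=\norm{\vx_i}_2^4-2\vx_i^T\FG\vx_i+\normf{\FG}^2\leq c^2,
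\]
where $c\triangleq\sqrt2\,C_s^2$.

Fix $t>0$ and a matrix $\mS$, and put $\sigma=\normf{\mS}$. Then
\[
\normf{\mS+\mY_i}^2\leq W\triangleq\sigma^2+c^2+2\,\mathrm{Tr}(\mS^T\mY_i).
\]
The variable $W$ lies in $[(\sigma-c)^2,(\sigma+c)^2]$, and its mean is the midpoint of this interval. The function $w\mapsto\cosh(t\sqrt w)$ is increasing and convex for $w\geq0$, as its power series has nonnegative coefficients. Bounding it by its chord gives
\begin{align*}
\E\cosh(t\normf{\mS+\mY_i})
&\leq\frac{\cosh(t\sigma-tc)+\cosh(t\sigma+tc)}{2}\\
&=\cosh(t\sigma)\cosh(tc).
\end{align*}
Conditioning successively on the partial sums of the $\mY_i$, we obtain
\[
\E\cosh\big(tm\normf{\FE-\FG}\big)\leq\cosh^m(tc)\leq e^{mt^2c^2/2}.
\]
Let $\delta=2C_s^2\sqrt{(1+u)/m}$ and $t=\delta/c^2$. Markov's inequality and $\cosh y\geq e^y/2$ give
\begin{equation}\label{eq:tail}
\Pr\big(\normf{\FE-\FG}>\delta\big)\leq2e^{-m\delta^2/(2c^2)}=2e^{-1-u},
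\end{equation}
which is less than $e^{-u}$.

By \eqref{eq:m}, $\delta\leq\mu/2$. Outside the event in \eqref{eq:tail} we therefore have $\lambda_{\min}(\FE)\geq\mu/2$, and
\[
\normf{\FE^{-1}-\FG^{-1}}=\normf{\FE^{-1}(\FG-\FE)\FG^{-1}}\leq\frac{2\delta}{\mu^2}=B_s .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:total}}\label{proof:total}
\begin{proof}
Since $\norm{\cdot}\leq\normf{\cdot}$, adding \eqref{eq:sampling} to the norm bound of Corollary~\ref{cor:learning} and dividing by $\norm{\FR^{-1}}$ gives \eqref{eq:total}. If $\TV=\IFR=0$, then $\FG=\FR\succ0$ by Theorem~\ref{thm:main}. The strong law of large numbers gives $\FE\to\FR$ almost surely, and inversion is continuous at $\FR$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{rao}
C.~R. Rao, ``Information and the accuracy attainable in the estimation of statistical parameters,'' \emph{Bull. Calcutta Math. Soc.}, vol.~37, pp.~81--91, 1945.

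\bibitem{hmb}
H.~V. Habi, H.~Messer, and Y.~Bresler, ``Learning to bound: A generative Cram\'er-Rao bound,'' arXiv:2203.03695, version dated October 2022.

\bibitem{czz}
E.~Scope Crafts, X.~Zhang, and B.~Zhao, ``Bayesian Cram\'er-Rao bound estimation with score-based models,'' arXiv:2309.16076, 2023.

\bibitem{lbcrb}
H.~V. Habi, H.~Messer, and Y.~Bresler, ``Learned Bayesian Cram\'er-Rao bound for unknown measurement models using score neural networks,'' arXiv:2502.00724, 2025.

\bibitem{latent}
E.~Scope Crafts, T.~Wynn, S.~Park, M.~Anastasio, and U.~Villa, ``Latent score-based Bayesian Cram\'er-Rao bound estimation for high-dimensional imaging systems,'' arXiv:2610.03956, 2026.

\bibitem{kk}
\v{Z}.~Kereta and T.~Klock, ``Estimating covariance and precision matrices along subspaces,'' \emph{Electron. J. Statist.}, vol.~15, 2021, arXiv:1909.12218.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

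\bibitem{ks}
O.~Kallenberg and R.~Sztencel, ``Some dimension-free features of vector-valued martingales,'' \emph{Probab. Theory Related Fields}, vol.~88, pp.~215--247, 1991.

\bibitem{pinelis}
I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, pp.~1679--1706, 1994.

\end{thebibliography}

\end{document}
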